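# Cooperative Inference Must Be Sequential: Tight Trade-offs Between Rounds and Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperation between a teacher and a learner is widely expected to reduce the number of examples needed for learning. In the standard model, the agents reason about each other over a whole data set. In Sequential Cooperative Bayesian Inference (SCBI), they do so one example at a time. For bounded log-likelihoods, we determine the accuracy of cooperative inference under every division of $k$ examples into rounds.

With finitely many hypotheses and a fixed number $j$ of rounds, the best failure probability has order $k^{-j/2}$. Batch cooperation is therefore exponentially less sample efficient than ordinary Bayesian inference. In regular parametric models the best squared error has order $k^{-(1-2^{-j})}$, so $\log_2\log k\pm O(1)$ rounds are necessary and sufficient for the parametric rate. With slightly more rounds, we prove a Bernstein–von Mises theorem with a cooperative Fisher information. In the multinomial model it shows that sequential cooperation gives smaller credible regions than Bayesian inference. We also prove limits on batch cooperation at every finite depth of recursive reasoning.

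## 1. Introduction

A teacher who has many examples to give can plan them together, or can give a few, consider what the learner now believes, and plan again. For a Bayesian learner receiving random samples, the grouping makes no difference. For agents who reason about each other, we show that it determines the rate of learning.

Mutual reasoning is the basis of models of pedagogy (Shafto et al., 2014) and of linguistic pragmatics (Frank & Goodman, 2012). In machine learning it was formalized as cooperative inference, in which the teacher selects one data set (Yang et al., 2018; P. Wang et al., 2019; 2020). J. Wang, P. Wang and Shafto (2020) introduced the sequential version, SCBI. For finite positive matrices they proved consistency and computed the growth rate of the learner's expected log-odds. Their simulations suggested an advantage over Bayesian inference (BI), and they left a mathematical account of efficiency to future work.

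These results do not say how many examples cooperative agents need for a given accuracy, or what is gained by proceeding sequentially. Our goal is to answer both questions. For $k$ examples, the answers are as follows.

| | Failure probability, finite models | Squared error, regular models |
|---|---|---|
| BI (classical) | $e^{-\Theta(k)}$ | $\Theta(k^{-1})$ |
| Cooperation, one batch | $\Theta(k^{-1/2})$ | $\Theta(k^{-1/2})$ |
| Cooperation, $j$ rounds | $\Theta(k^{-j/2})$ | $\Theta(k^{-(1-2^{-j})})$ |
| SCBI ($k$ rounds) | $e^{-\Theta(k)}$ | $\Theta(k^{-1})$ |

The bounds hold for every model satisfying our assumptions, and not only in a worst case. Thus, with any fixed number of rounds, cooperative agents eventually do worse than agents who do not cooperate.

Section 2 defines the model. Section 3 treats finitely many hypotheses. Section 4 treats continuous hypothesis spaces and gives the limiting distribution of the posterior. Section 5 considers finite depths of reasoning and other priors on data sets. Section 6 applies the results to the multinomial model. Section 7 discusses related work, and Section 8 concludes. Proofs are in the appendices.

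**Preliminaries.** The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model, but never on the number of examples, their grouping, or the depth of reasoning. We write $\nu(\varphi)=\int\varphi\,d\nu$, and $\mathrm{KL}(\mu|\nu)$ for relative entropy. Unmarked logarithms are natural.

## 2. The Construction

Let the data space $\mathcal D$ and the hypothesis space $\mathcal H$ be Polish. The agents share a prior $\theta_0$ on $\mathcal H$, a data prior $r$ on $\mathcal D$, and a measurable likelihood $\mathbf M(d,h)$. Each $\mathbf M(\cdot,h)$ is a probability density with respect to $r$. In J. Wang et al. (2020), both spaces are finite and $r$ is uniform. Throughout, we assume the analogue of their positivity condition:

(**i**) $\log\mathbf M$ is bounded.

Define the centered log-likelihood
$$a(d,h)=\log \mathbf M(d,h)-\int\log \mathbf M(\cdot,h)\,dr,\qquad |a|\le K,$$
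and let $\Phi(h)=a(\cdot,h)\in L^2(r)$. Most results concern one of two classes of models.

(**ii**) *Finite models.* $\mathcal H$ has $m\ge2$ elements, $\theta_0$ is positive, and $\Phi$ is injective.

(**iii**) *Regular models.* $\mathcal H\subset\mathbb R^p$ is compact and convex with nonempty interior. The prior has a density that is positive and $C^1$ in the interior. The functions $\log\mathbf M(d,\cdot)$ are $C^3$ near $\mathcal H$, with derivatives up to order three bounded uniformly in $d$. Finally, $\|\Phi(h)-\Phi(h')\|\ge c|h-h'|$.

Injectivity of $\Phi$ says that different hypotheses have different likelihoods. By compactness, the last inequality in (iii) holds for every identifiable model whose Fisher information is nonsingular on $\mathcal H$.

### 2.1 Cooperative Inference in Rounds

**One round.** For a batch $x=(d_1,\dots,d_b)$, put $A(x,h)=\sum_i a(d_i,h)$. Given the current belief $\theta$, cooperative inference applies Sinkhorn scaling to the product likelihood, with marginals $r^b$ and $\theta$. The result is the plan $\rho(x,h)\,r^b(dx)\,\theta(dh)$, where
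$$\rho=e^{A-f-g},\qquad f(x)=\log\int e^{A(x,\cdot)-g}\,d\theta,\qquad g(h)=\log\int e^{A(\cdot,h)-f}\,dr^b. \tag{1}$$

Since $A$ is bounded, (1) has a bounded solution, unique up to moving a constant between $f$ and $g$. It is the limit of Sinkhorn's iteration, and so is measurable in $\theta$ (Chen et al., 2016; Nutz, 2022).

A teacher with hypothesis $h$ samples $x$ from $\rho(\cdot,h)r^b$. The learner adopts the posterior $\rho(x,\cdot)\theta$.

**Schedules.** A *schedule* is a sequence $\mathbf b=(b_1,\dots,b_j)$ of positive integers, with $k=\sum_t b_t$. Round $t$ applies (1) to $\theta_{t-1}$ with batch size $b_t$, and produces a batch $X_t$ and a posterior $\theta_t$. The schedule $(k)$ is batch cooperative inference on sequences of length $k$. The schedule $(1,\dots,1)$ is SCBI.

We write $\mathbb E_h$ for expectation when $h$ is taught, and $\mathbb P,\mathbb E$ when $h$ is first drawn from $\theta_0$. Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. By induction, the marginal conditions give two facts under $\mathbb P$:

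- $\theta_t$ is the conditional law of $h$ given $\mathcal F_t$.
- $X_t$ has law $r^{b_t}$ and is independent of $\mathcal F_{t-1}$.

We measure accuracy in finite and regular models, respectively, by
$$\mathrm{Err}(\mathbf b;h)=1-\mathbb E_h\theta_j(h),\qquad \mathrm{Risk}(\mathbf b)=\mathbb E\big|h-\mathbb E[h|\mathcal F_j]\big|^2 .$$
No estimator based on the teacher's data has mean squared error below $\mathrm{Risk}(\mathbf b)$.

### 2.2 Bayesian Inference: the Baseline

In BI, the examples are independent draws from $\mathbf M(\cdot,h)r$. In finite models the failure probability is $e^{-\Theta(k)}$. In regular models the risk is $\Theta(1/k)$, and the posterior is asymptotically normal with covariance $(kI^{\mathrm b}(h))^{-1}$. Here $I^{\mathrm b}$ is the Fisher information (van der Vaart, 1998).

## 3. Rate of Convergence

In BI, a batch of $b$ examples reduces the failure probability by a factor exponential in $b$. Under cooperation the factor has order $\sqrt b$.

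**Theorem 3.1.** *In a finite model, for every schedule and every hypothesis $h$,*
$$(1-\theta_0(h))\prod_{t=1}^j(1+Cb_t)^{-1/2}\;\le\;\mathrm{Err}(\mathbf b;h)\;\le\;\frac{m^2}{\theta_0(h)}\prod_{t=1}^j(1+cb_t)^{-1/2}.$$
*One may take $C=(e^{4K}-1)^2$, and $c$ depends only on $\mathbf M$ and $r$.*

The AM–GM inequality on the left, and nearly equal batches on the right, give the following.

**Corollary 3.2.** *For $1\le j\le k$, the smallest failure probability with $k$ examples and at most $j$ rounds lies between*
$$c\,(1+Ck/j)^{-j/2}\qquad\text{and}\qquad C\,(1+ck/j)^{-j/2}.$$

For fixed $j$, reaching failure probability $\delta$ therefore takes $\Theta(\delta^{-2/j})$ examples. BI and SCBI take $\Theta(\log(1/\delta))$ examples, and cooperative agents need $\Omega(\log(1/\delta))$ rounds to match them.

*Remark 1.* The teacher weights a batch by the learner's posterior, which cannot exceed one. Overwhelming evidence thus gets little more weight than adequate evidence, and adequate batches are far more numerous. The teacher ends up producing log-odds of order $\sqrt b$, and a fraction of order $b^{-1/2}$ of the batches are ambiguous. A new round resets the scaling, so that the ambiguous cases can be resolved.

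*Remark 2.* Another decision rule cannot avoid the lower bound. Under $\mathbb P$, every rule errs with probability at least $\mathbb E[\theta_j(h)(1-\theta_j(h))]=\theta_0(h)\mathrm{Err}(\mathbf b;h)$.

## 4. Sample Efficiency

### 4.1 The Effective Sample Size

For continuous parameters, the effect of a schedule is captured by one number.

**Definition 4.1.** Let $y_0=1$, and let $y_t$ be the positive solution of
$$\frac1{y_{t-1}}=\frac1{y_t}+\frac{b_t}{y_t^2}. \tag{2}$$
The **effective sample size** of $\mathbf b$ is $\mathfrak N(\mathbf b)=y_j$.

*Remark 3.* The recursion comes from the Gaussian model $r=\theta_0=\mathcal N(0,1)$, $a(d,h)=dh$, which lies outside (i) but can be solved exactly. A Gaussian plan with posterior variance $v_t$ has posterior mean $v_t\sum_i d_i$ plus a constant. The law of total variance gives $v_{t-1}=v_t+b_tv_t^2$, which is (2).

**Theorem 4.2.** *In a regular model, every schedule satisfies*
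$$\frac{c}{\mathfrak N(\mathbf b)}\le \mathrm{Risk}(\mathbf b)\le\frac{C}{\mathfrak N(\mathbf b)}.$$

**Corollary 4.3.** *The smallest risk with $k$ examples and at most $j$ rounds is $\Theta(k^{-(1-2^{-j})})$, uniformly in $j$ and $k$. In particular, risk $O(1/k)$ is attainable if and only if $j\ge\log_2\log k-O(1)$.*

The upper bound extends to arbitrary hypothesis spaces and priors.

**Theorem 4.4.** *Assume only (i). Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $\Phi(h)$ under $\theta_0$. For every schedule,*
$$\mathbb E\big\|\Phi(h)-\theta_j(\Phi)\big\|^2\le C\inf_{N\ge1}\Big(\frac N{\mathfrak N(\mathbf b)}+\sum_{i>N}\lambda_i\Big),$$
*where $C$ depends only on $K$.*

For example, let $r$ be uniform on the circle, and let the log-densities lie in a Sobolev ball of smoothness $\beta>1/2$. Then $\sum_{i>N}\lambda_i\le CN^{-2\beta}$ for every prior. The bound becomes $C\mathfrak N^{-2\beta/(2\beta+1)}$, the classical density estimation rate with $\mathfrak N$ in place of $k$.

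### 4.2 Distribution of the Posterior

Once there are enough rounds, cooperation and BI have the same order of risk, and the comparison depends on constants. Define the **cooperative Fisher information**
$$I^{\mathrm s}(h)=\mathrm{Cov}_{d\sim r}\big(\nabla_h\log\mathbf M(d,h)\big).$$
It is the covariance of the usual score, computed under the data prior.

**Theorem 4.5 (Bernstein–von Mises).** *In a regular model, consider schedules with $k\to\infty$ and $\mathfrak N(\mathbf b)/k\to1$. Let $\widehat h$ be the vector of coordinatewise medians of the final posterior $\theta_j$. Then*
$$\big\|\theta_j-\mathcal N\big(\widehat h,\,(kI^{\mathrm s}(h))^{-1}\big)\big\|_{\mathrm{TV}}\longrightarrow0\quad\text{in }\mathbb P\text{-probability}.$$
*The condition on the schedules holds for SCBI. It can also be met with at most $\lceil\log_2\log k\rceil+q$ rounds, for any $q=q(k)\to\infty$.*

*Remark 4.* $I^{\mathrm s}(h)$ is the Fisher information at $h'=h$ of the family proportional to $r\,\mathbf M(\cdot,h')/\mathbf M(\cdot,h)$. For finite spaces and uniform $r$, this family is the matrix $\mathbf M^\sharp$ in the rate formula of J. Wang et al. (2020).

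## 5. Other Models of Cooperation

The slowness of a single batch might be blamed on infinite recursion, or on the product prior over data sets. We examine both.

**Finite depth.** Rational Speech Act models stop the recursion early. For one batch of size $k$, set $f_0=0$ and
$$g_\ell(h)=\log\int e^{A(\cdot,h)-f_\ell}\,dr^k,\qquad f_{\ell+1}(x)=\log\int e^{A(x,\cdot)-g_\ell}\,d\theta_0 .$$
The depth-$\ell$ teacher samples from $e^{A-f_\ell-g_\ell}r^k$. The depth-$\ell$ learner applies Bayes' rule to that teacher. Depth zero is BI. Each later teacher weights $r^k$ by the preceding learner's posterior.

**Theorem 5.1.** *For one batch of $k$ examples at depth $\ell\ge1$, finite and regular models satisfy, respectively,*
$$\mathrm{Err}\ge \frac{c}{\sqrt k}\,e^{-Ck/\ell^2},\qquad \mathrm{Risk}\ge\frac{c}{\sqrt k+k/\ell}.$$

Beyond some fixed depth, the batch agents therefore have a smaller error exponent than BI.

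*Remark 5.* With one example per round there is no such decay with depth. The teacher's densities $\rho(\cdot,h)$ then lie in $[e^{-4K},e^{4K}]$, and the ratio of any two is proportional to a fixed nonconstant function. Hence $\int\sqrt{\rho(\cdot,h)\rho(\cdot,h')}\,dr\le1-c$. This integral is the factor by which $\sqrt{\theta(h)\theta(h')}$ shrinks in expectation in a round. So finite models have $\mathrm{Err}\le Ce^{-ck}$ uniformly in the depth.

**Other priors on data sets.** One could use, for instance, the uniform distribution on multisets in place of $r^k$. No such choice restores exponential accuracy for typical $\theta_0$.

**Proposition 5.2.** *Fix the likelihood of a finite model and $\delta>0$. There is $c_\delta>0$ with the following property. For every $k$ and every probability measure on $\mathcal D^k$ used in place of $r^k$ in (1), one batch gives*
$$\sum_h\theta_0(h)\,\mathrm{Err}((k);h)\ge c_\delta/k$$
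*for all $\theta_0$ outside a fraction $\delta$ of the simplex.*

## 6. The Multinomial Model: an Application

J. Wang et al. (2020) compared SCBI with BI on matrices whose columns were drawn uniformly from the simplex. Theorem 4.5 gives an exact comparison for the corresponding continuous family.

Let $\mathcal D=\{1,\dots,n\}$ and let $r$ be uniform. A hypothesis is a positive probability vector $w$, with coordinates $h_d=\log(w_d/w_n)$ for $d<n$. Take any domain and prior satisfying (iii).

Up to a term not depending on the datum, the score is the vector of indicators of the first $n-1$ outcomes. Its covariance under $w$ is $(w_d1_{d=e}-w_dw_e)_{d,e<n}$, which has determinant $\prod_{d\le n}w_d$. Its covariance under $r$ has determinant $n^{-n}$. By the AM–GM inequality,
$$\left(\frac{\det I^{\mathrm s}}{\det I^{\mathrm b}}\right)^{1/(n-1)}=\Big(\prod_{d=1}^n nw_d\Big)^{-1/(n-1)}\ge1,$$
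with equality only when $w$ is uniform.

Thus the limiting credible ellipsoids of SCBI have smaller volume than those of BI whenever $w$ is not uniform. The displayed ratio is the factor by which BI must increase its sample size to match that volume.

To evaluate the ratio at a typical point of the simplex, write $w$ as a normalized vector of independent exponential variables. The law of large numbers shows that the ratio tends to $e^{\gamma}\approx1.78$ as $n\to\infty$, where $\gamma$ is Euler's constant. By contrast, the same agents using one batch need order $k^2$ examples to match the risk of BI with $k$.

## 7. Related Work

The theory of cooperative inference (Yang et al., 2018; P. Wang et al., 2019; 2020) concerns the existence, effectiveness and stability of a single plan. Later work relaxes the marginal constraints (J. Wang et al., 2023) or the common ground (Hao et al., 2023). The closest work to ours is J. Wang et al. (2020), which supplies the sequential model. To our knowledge, the dependence on the number of rounds has not been determined before.

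In pragmatics, Cohn-Gordon et al. (2019) compare incremental and global reasoning through examples and experiments. Pu et al. (2020) use an incremental speaker to make program synthesis tractable. Zaslavsky et al. (2020) show that deeper recursion need not increase expected utility. Our results give a statistical reason to prefer incremental reasoning, and a quantitative cost of depth.

One round resembles entropic optimal transport with regularization $k^{-1/2}$. The one-round orders agree with known small-regularization behavior for fixed marginals (Altschuler et al., 2022; Carlier et al., 2023). Gaussian plans, as in Remark 3, are known in closed form (Janati et al., 2020). Multiple rounds require estimates that remain valid as the prior becomes random and concentrated.

Exponents involving $2^{-j}$ also arise in batched bandits (Perchet et al., 2016), where rounds provide new observations to the decision maker. Posterior matching (Shayevitz & Feder, 2011) shares the property that the transmitted data are marginally independent.

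Several tools are borrowed. Lemma A.1 is an inequality of the type introduced by Bobkov (1997) and developed by Bobkov and Götze (1999), and we use their tensorization argument. The variance decay in Lemma B.2 is analogous to that in stochastic localization (Eldan, 2013). The lower bound in Theorem 4.2 combines the van Trees method (Gill & Levit, 1995) with the covariance formula for Hessians of entropic potentials (see Chewi & Pooladian, 2023). Lemma D.1 follows Ghosal and Nutz (2022), using a monotonicity property due to Léger (2021), and tracks the dependence on $k$.

## 8. Conclusions

The efficiency of cooperative inference depends on how often the agents update their common ground. A bounded number of rounds is asymptotically worse than random sampling. Exponential accuracy among finitely many hypotheses needs linearly many rounds, and the parametric rate needs about $\log_2\log k$. With enough rounds, cooperation replaces the Fisher information by $I^{\mathrm s}$, which can be a strict improvement.

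We have assumed exact common ground and bounded log-likelihoods. The second assumption matters, because zeros can make a single round perfectly effective (Yang et al., 2018). Our results for continuous spaces average over the prior. Bounds at each fixed hypothesis, for general schedules, remain open.

## A. Proof of Theorem 3.1

### A.1 The Lower Bound

Let $J(u)=u(1-u)$. Write $\mathrm{Var}_i$ for variance in the $i$-th coordinate with the others fixed.

**Lemma A.1.** *For measurable $u:\mathcal D^b\to[0,1]$, under $r^b$,*
$$J(\mathbb Eu)\le\mathbb E\sqrt{J(u)^2+\textstyle\sum_{i}\mathrm{Var}_iu}.$$

*Proof.* For one variable, $J(\mathbb Eu)=\mathbb EJ(u)+\mathrm{Var}\,u\le1/4$. Hence $2\mathbb EJ(u)+\mathrm{Var}\,u\le1$, and squaring gives
$$J(\mathbb Eu)^2\le(\mathbb EJ(u))^2+\mathrm{Var}\,u. \tag{3}$$

We induct on $b$, the case $b=0$ being trivial. Let a bar denote averaging over the last coordinate. Minkowski's inequality gives $\sqrt{\mathrm{Var}_i\bar u}\le\overline{\sqrt{\mathrm{Var}_iu}}$ for $i<b$. Apply the induction hypothesis to $\bar u$, and then (3) in the last coordinate:
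$$J(\mathbb Eu)\le\mathbb E\sqrt{\overline{J(u)}^{\,2}+\mathrm{Var}_bu+\textstyle\sum_{i<b}\Big(\overline{\sqrt{\mathrm{Var}_iu}}\Big)^2}.$$
Convexity of the Euclidean norm completes the induction. ∎

**Lemma A.2.** *Let $u(x)$ be the mass of a fixed hypothesis under the distribution proportional to $e^{A(x,\cdot)-g}\theta$, for any fixed $g$. With $\Lambda=(e^{4K}-1)^2$, under $r^b$,*
$$\mathbb EJ(u)\ge(1+\Lambda b)^{-1/2}J(\mathbb Eu).$$

*Proof.* Replacing one datum multiplies the odds $u/(1-u)$ by some $\lambda\in[e^{-4K},e^{4K}]$. The resulting change in $u$ has absolute value
$$\frac{|\lambda-1|\,J(u)}{1+(\lambda-1)u}\le(e^{4K}-1)J(u).$$
Thus $\mathrm{Var}_iu\le\Lambda J(u)^2$ at every point, and Lemma A.1 applies. ∎

Since $\theta_t(h)$ is a $\mathbb P$-martingale, applying Lemma A.2 in each round gives
$$\mathbb EJ(\theta_j(h))\ge J(\theta_0(h))\prod_t(1+\Lambda b_t)^{-1/2}.$$
Bayes' rule gives
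$$\theta_0(h)\,\mathrm{Err}(\mathbf b;h)=\mathbb EJ(\theta_j(h)), \tag{4}$$
and the lower bound follows.

### A.2 The Upper Bound

Constants in this subsection depend only on $\mathbf M$ and $r$. For distinct hypotheses $i,l$ and $X\sim r^b$, let $Z_{il}=A(X,i)-A(X,l)$. Each such $Z$ is a sum of $b$ independent copies of a bounded, centered, nonconstant variable. The Berry–Esseen theorem bounds the probability of any unit interval by $C/\sqrt b$. Together with Hoeffding's inequality, this gives
$$\sup_z\mathbb Ee^{-s|Z-z|}\le C_s/\sqrt b\quad(s>0),\qquad \mathbb Ee^{cZ^2/b}\le2. \tag{5}$$

We also need a lower bound on the tail. By the central limit theorem, there is $\kappa\in(0,1)$ such that, for every $n\ge1$, a sum of $n$ copies exceeds $2\kappa\sqrt n$ with probability at least $\kappa$. For $0\le z\le\kappa b$, split the batch into $q=\max(1,\lceil z^2/(\kappa^2b)\rceil)\le b$ blocks, each of size at least $b/(2q)$. If every block exceeds its threshold, then $Z\ge\kappa\sqrt{qb}\ge z$. Therefore
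$$\mathbb P(Z\ge z)\ge\kappa^q\ge ce^{-Cz^2/b}\qquad(0\le z\le\kappa b). \tag{6}$$

**Lemma A.3.** *There are $s\in(0,1/3]$ and $c>0$ such that $U(\theta)=\sum_{i<l}(\theta(i)\theta(l))^s$ satisfies*
$$\mathbb EU(\theta')\le(1+cb)^{-1/2}U(\theta)$$
*for every positive $\theta$ and every $b\ge1$, where $\theta'$ is the posterior after one round.*

*Proof.* **Step 1: a weighted anti-concentration bound.** Label a most probable hypothesis under $\theta$ by $0$, and put $\tau=1-\theta(0)$. For $i\ne0$, set
$$G_i=\min\{1,\theta'(i)/\theta'(0)\},\qquad W_i=G_i/\mathbb EG_i .$$
Since $G_i\le2(1-\theta'(0))$, we have $\mathbb EG_i\le2\tau$.

By (1), $\log(\theta'(i)/\theta'(l))$ equals $Z_{il}$ plus a constant. So $G_i=\varphi(Z_{i0})$, where $\varphi$ is nondecreasing and $\log\varphi$ is $1$-Lipschitz. For $z\le\kappa b$, we use $\mathbb EG_i\ge\varphi(z)\mathbb P(Z_{i0}\ge\max(z,0))$ and (6). For $z>\kappa b$, we use $\mathbb EG_i\ge\kappa\varphi(0)\ge\kappa e^{-z}\varphi(z)$ and $z\le z^2/(\kappa b)$. Together these give
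$$W_i\le C_0\exp(C_0Z_{i0}^2/b).$$

For $b\ge2$, split the batch into two parts of size at least $b/3$, and write $Z_{i0}=Z'+Z''$ accordingly. Then
$$1+W_i^{2s}\le C\big(e^{8sC_0Z'^2/b}+e^{8sC_0Z''^2/b}\big).$$
Fix $s\le1/3$ so small that the second bound in (5) applies to both exponentials. For each term, condition on the part it involves, and apply the first bound in (5) to the other part. This gives
$$\sup_z\mathbb E\big[(1+W_i^{2s})e^{-s|Z_{il}-z|}\big]\le C/\sqrt b\qquad(l\ne i). \tag{7}$$

**Step 2: large batches.** Let $i,l$ index the two largest entries of $\theta'$, labeled so that $i\neq0$. Every product of two distinct entries is at most the second largest entry. Hence
$$U(\theta')\le m^2\exp\big(-s|\log(\theta'(i)/\theta'(l))|\big).$$

Suppose first that $l=0$ and $\theta'(i)\le\theta'(0)$. The exponential then equals $G_i^s$, and
$$G_i^s\le(2\tau)^sW_i^s\le(2\tau)^s(1+W_i^{2s})e^{-s|\log W_i|}.$$
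On this event, $\log W_i$ equals $Z_{i0}$ plus a constant.

In all other cases $\theta'(i)\ge\theta'(0)$. Then $1=G_i^s\le(2\tau)^s(1+W_i^{2s})$, and we multiply the exponential by this bound.

Thus $U(\theta')$ is at most $C\tau^s$ times a sum of at most $2m^2$ variables of the form appearing in (7). Since $U(\theta)\ge(\tau/m^2)^s$,
$$\mathbb EU(\theta')\le C_1b^{-1/2}U(\theta)\qquad(b\ge2). \tag{8}$$

**Step 3: small batches.** The variables $\rho_i=\theta'(i)/\theta(i)$ have mean one. The factorization of $\alpha^3+\beta^3+1-3\alpha\beta$ gives
$$\rho_i+\rho_l+1-3(\rho_i\rho_l)^{1/3}\ge\tfrac12\big[(\rho_i^{1/3}-1)^2+(\rho_l^{1/3}-1)^2\big].$$
For fixed $b$, there is $\eta>0$ with $\inf_z\mathbb P(|Z_{il}-z|\ge\eta)\ge\eta$, because $Z_{il}$ is nonconstant. So $|\log(\rho_i/\rho_l)|\ge\eta$ with probability at least $\eta$, whatever $\theta$ is. On that event the right side above is bounded away from zero.

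Taking expectations, and using Jensen's inequality to pass from $1/3$ to $s$, gives $\mathbb EU(\theta')\le(1-c_b)U(\theta)$ with $c_b>0$. Use (8) for $b\ge\max(2,2C_1^2)$, and this bound for the finitely many remaining $b$. ∎

Finally, $J(\theta(h))\le U(\theta)$ and $U(\theta_0)\le m^2$. Iterating Lemma A.3 and using (4) proves the upper bound. ∎

## B. Proofs about Sample Efficiency

### B.1 The Recursion

Put $\Delta_t=y_t-y_{t-1}$ and $\varepsilon_t=\min(1,b_t/y_{t-1})$.

**Lemma B.1.**

(a) *$\frac12\min(b_t,\sqrt{b_ty_{t-1}})\le\Delta_t\le\min(b_t,\sqrt{b_ty_{t-1}})$, and $y_t\ge\sqrt{b_ty_{t-1}}$.*

(b) *$\frac13\sum_tb_t\varepsilon_t\le k+1-y_j\le\sum_tb_t\varepsilon_t$.*

(c) *If $V_t\ge0$, $V_0\le B$ and $b_tV_t^2\le B(V_{t-1}-V_t)$ for all $t$, then $V_t\le B/y_t$.*

(d) *If $0\le Y_t\le Y_{t-1}+C\min(b_t,\sqrt{b_tY_{t-1}})$ for all $t$, then $Y_t\le By_t$ with $B=\max(1,Y_0,4C^2)$.*

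*Proof.* Equation (2) says that $\Delta_t(y_{t-1}+\Delta_t)=b_ty_{t-1}$, which gives (a).

It also gives $b_t-\Delta_t=b_t\Delta_t/y_t$. By (a), $\Delta_t/y_{t-1}\ge\varepsilon_t/2$, and so $\varepsilon_t/3\le\Delta_t/y_t\le\varepsilon_t$. Summing proves (b).

For (c), the map $v\mapsto v+b_tv^2/B$ is increasing on $[0,\infty)$ and sends $B/y_t$ to $B/y_{t-1}$. The claim follows by induction.

For (d), induction and (a) give $Y_t\le By_{t-1}+2C\sqrt B\,\Delta_t\le By_t$. ∎

### B.2 The Upper Bounds in Theorems 4.2 and 4.4

Write $\mathrm{Var}_\nu\Phi=\int\|\Phi-\nu(\Phi)\|^2d\nu$ and $V_t=\mathbb E\,\mathrm{Var}_{\theta_t}\Phi$. The posterior means form a martingale, so
$$V_{t-1}-V_t=\mathbb E\|\theta_t(\Phi)-\theta_{t-1}(\Phi)\|^2. \tag{9}$$

Let $\phi_1,\dots,\phi_N\in L^2(r)$ be orthonormal with mean zero, and let $\alpha_i(h)=\langle\Phi(h),\phi_i\rangle$. Decompose
$$a(d,h)=\sum_{i\le N}\phi_i(d)\alpha_i(h)+a^\perp(d,h).$$
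Define $\Phi^\perp$ and $V_t^\perp$ from $a^\perp$ in the same way as $\Phi$ and $V_t$ from $a$.

**Lemma B.2.** *Under (i),*
$$V_t\le2e^{4K}\sqrt{N(V_{t-1}-V_t)/b_t}+e^{12K}V_t^\perp .$$

*Proof.* Fix the past and all but one datum of batch $t$. When the remaining datum is $d$, the posterior has the form $\nu_d\propto e^{a(d,\cdot)}\nu$, where the probability measure $\nu$ does not depend on $d$.

For $d,d'\in\mathcal D$, put $\psi=a(d,\cdot)-a(d',\cdot)$, and define $\psi^\perp$ likewise. The measures $\nu^{(u)}\propto e^{u\psi}\nu_{d'}$, $0\le u\le1$, join $\nu_{d'}$ to $\nu_d$. For bounded $\varphi$,
$$\nu_d(\varphi)-\nu_{d'}(\varphi)=\int_0^1\mathrm{Cov}_{\nu^{(u)}}(\varphi,\psi)\,du.$$
Each $d\nu^{(u)}/d\nu$ lies in $[e^{-2K},e^{2K}]$, so variances under $\nu^{(u)}$ and $\nu$ agree within a factor $e^{2K}$. Taking $\varphi=\psi-\psi^\perp$, we obtain
$$\begin{aligned}\sum_i(\phi_i(d)-\phi_i(d'))(\nu_d(\alpha_i)-\nu_{d'}(\alpha_i))&\ge e^{-2K}\mathrm{Var}_\nu\psi-e^{2K}\sqrt{\mathrm{Var}_\nu\psi\;\mathrm{Var}_\nu\psi^\perp}\\&\ge\tfrac12e^{-2K}\mathrm{Var}_\nu\psi-\tfrac12e^{6K}\mathrm{Var}_\nu\psi^\perp .\end{aligned}$$

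Average over independent $d,d'\sim r$. The cross terms vanish, because $\phi_i$, $a$ and $a^\perp$ have mean zero in the datum. This leaves
$$2\sum_i\mathbb E_{d\sim r}[\phi_i(d)\nu_d(\alpha_i)]\ge e^{-2K}\mathrm{Var}_\nu\Phi-e^{6K}\mathrm{Var}_\nu\Phi^\perp .$$

Replace $\nu$ by $\nu_d$ in the variances, at the cost of another factor $e^{2K}$. Then average over the other data, the past, and the position of the chosen datum. With $\bar\phi_i$ the average of $\phi_i$ over batch $t$, we get
$$2\sum_i\mathbb E[\bar\phi_i\,\theta_t(\alpha_i)]\ge e^{-4K}V_t-e^{8K}V_t^\perp .$$

Each $\bar\phi_i$ is independent of the past, with mean zero and variance $1/b_t$. We may therefore subtract $\theta_{t-1}(\alpha_i)$ from $\theta_t(\alpha_i)$ on the left. By Cauchy–Schwarz and (9), the left side is at most $2\sqrt{N(V_{t-1}-V_t)/b_t}$. ∎

Suppose now that
$$e^{12K}V_t^\perp\le V_t/2\quad\text{for all }t\le j. \tag{10}$$
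Lemma B.2 gives $b_tV_t^2\le16e^{8K}N(V_{t-1}-V_t)$. Since $V_0\le K^2$, Lemma B.1(c) yields
$$V_j\le16e^{8K}N/y_j. \tag{11}$$

*Proof of Theorem 4.4.* Take the $\phi_i$ to be leading eigenvectors of the covariance operator, using fewer than $N$ if its rank is smaller. Both $V_t$ and $V_t^\perp$ are nonincreasing, and $V_0^\perp=\sum_{i>N}\lambda_i$. So either $V_j\le2e^{12K}\sum_{i>N}\lambda_i$, or (10) holds and gives (11). ∎

*Proof of the upper bound in Theorem 4.2.* The directional derivatives $\partial_v\Phi(h)$, for $h\in\mathcal H$ and $|v|=1$, form a compact set of mean-zero functions in $L^2(r)$. Given $\eta>0$, choose finitely many $\phi_i$ whose span is within $\eta$ of every element of this set. Then $\Phi^\perp$ is $\eta$-Lipschitz.

Let $R_t$ be the risk after round $t$. A variance is half the mean squared distance between two independent draws. Hence $V_t^\perp\le\eta^2R_t$, and (iii) gives $V_t\ge cR_t$. For a small fixed $\eta$, condition (10) holds, and (11) gives $R_j\le C/y_j$. ∎

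### B.3 The Lower Bound in Theorem 4.2

Write $A_t=A(X_t,\cdot)$, let $g_t$ be the potential in round $t$, and set
$$S_t=\sup_{h\in\mathcal H}\big(|\nabla A_t(h)|+\|\nabla^2A_t(h)\|\big).$$
Under $\mathbb P$, each entry of $\nabla A_t$ and $\nabla^2A_t$ is a sum of $b_t$ independent, centered, uniformly bounded and uniformly Lipschitz random functions on a compact subset of $\mathbb R^p$. Hoeffding's inequality and Dudley's chaining bound (Vershynin, 2018, §8.1) give
$$\mathbb E\exp(cS_t^2/b_t)\le2. \tag{12}$$

Let $\mathbb E_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ denote conditioning on $\mathcal F_{t-1}$ and the true $h$. Derivatives are evaluated at the true $h$, and $\partial$ is the derivative in the first coordinate. Differentiating (1) gives
$$\partial g_t=\mathbb E_t\partial A_t,\qquad\partial^2g_t=\mathbb E_t\partial^2A_t+\mathrm{Var}_t(\partial A_t). \tag{13}$$

Identify $\theta_t$ with its density, and put $\sigma_t=\partial\log\theta_t(h)$. Fix a smooth nonzero function $0\le\chi\le1$ with compact support in the interior of $\mathcal H$. Let
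$$Y_t=1+\mathbb E[\chi(h)^2\sigma_t^2].$$
By (iii), $Y_0$ is finite. The increment $\sigma_t-\sigma_{t-1}=\partial A_t-\partial g_t$ has $\mathbb E_t$-mean zero, so
$$Y_t-Y_{t-1}=\mathbb E[\chi^2\mathrm{Var}_t(\partial A_t)]\le\mathbb ES_t^2\le Cb_t .$$

For large batches there is a better bound. Given $\mathcal F_{t-1}$, the function $g_t$ is fixed and $h$ has density $\theta_{t-1}$. Using (13) and integrating by parts,
$$\begin{aligned}Y_t-Y_{t-1}&=\mathbb E[\chi^2\partial^2g_t]-\mathbb E[\chi^2\partial^2A_t]\\&=-\mathbb E\big[(2\chi\,\partial\chi+\chi^2\sigma_{t-1})\,\partial g_t\big]-\mathbb E[\chi^2\partial^2A_t]\\&\le C\sqrt{Y_{t-1}\,\mathbb ES_t^2}.\end{aligned} \tag{14}$$
The last step uses $|\partial g_t|\le\mathbb E_tS_t$ and Cauchy–Schwarz. By (12) and Lemma B.1(d), $Y_j\le Cy_j$.

Let $\bar h$ be the final posterior mean. The derivative of $\chi(h)(h_1-\bar h_1)\theta_j(h)$ in $h_1$ integrates to zero. Hence
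$$0<\theta_0(\chi)=-\mathbb E\big[(h_1-\bar h_1)(\partial\chi+\chi\sigma_j)\big]\le C\sqrt{\mathrm{Risk}(\mathbf b)\,Y_j}. \tag{15}$$
This proves $\mathrm{Risk}(\mathbf b)\ge c/y_j$. ∎

### B.4 Proof of Corollary 4.3

By Lemma B.1(a), $y_{t-1}\le k$ and so $y_t\le2\sqrt{ky_{t-1}}$. Induction gives $y_j\le(4k)^{1-2^{-j}}$.

Conversely, suppose $2^j\le k$. Take $b_t=\lfloor k2^{-(j-t+1)}\rfloor$, and add the unused examples to the last batch. Then $b_t\ge k2^{-(j-t+2)}$. Iterating $y_t\ge\sqrt{b_ty_{t-1}}$ gives
$$y_j\ge\prod_{i=1}^j\big(k2^{-(i+1)}\big)^{2^{-i}}\ge\tfrac18k^{1-2^{-j}}.$$
If $2^j>k\ge2$, using $\lfloor\log_2k\rfloor$ rounds already gives $\mathfrak N\ge k^{1-2/k}/8\ge k/24$. The case $k=1$ is trivial. Theorem 4.2 completes the proof. ∎

## C. Proof of Theorem 4.5

We keep the notation of Appendix B. By Lemma B.1(b), the assumption is equivalent to $\sum_tb_t\varepsilon_t=o(k)$. Since $b_t^2/k\le b_t\varepsilon_t$, it implies $\max_tb_t=o(k)$.

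**Step 1: the accumulated information.** Given $\mathcal F_{t-1}$, let $\pi$ be the plan of round $t$, and let $\pi'=r^{b_t}\otimes\theta_{t-1}$. Let $\bar h\in\mathcal H$ be the mean of $\theta_{t-1}$. The two measures have the same marginals, and $A$ has mean zero in $x$. Therefore
$$\mathrm{KL}(\pi|\pi')+\mathrm{KL}(\pi'|\pi)=\int A\,d\pi=\int\big(A(x,h)-A(x,\bar h)\big)\,d\pi .$$
By (12) and Theorem 4.2, the expectation of this quantity is at most $\mathbb E[S_t|h-\bar h|]\le C\sqrt{b_t/y_{t-1}}$. Pinsker's inequality gives $\mathbb E\|\pi-\pi'\|_{\mathrm{TV}}\le C\varepsilon_t^{1/4}$.

Under $\pi'$ and given $h$, the vector $\nabla A_t$ has mean zero and covariance $b_tI^{\mathrm s}(h)$. Passing to $\pi$ changes its second moment matrix by at most $\int S_t^2|\rho-1|\,dr^{b_t}$. By Cauchy–Schwarz, its squared mean under $\pi$ is at most twice this integral. Hence
$$\mathbb E\big\|\mathrm{Cov}_t(\nabla A_t)-b_tI^{\mathrm s}(h)\big\|\le3\,\mathbb E\int S_t^2\,d|\pi-\pi'|\le Cb_t\varepsilon_t^{1/8},$$
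where the last step uses Cauchy–Schwarz and $\mathbb ES_t^4\le Cb_t^2$. Jensen's inequality with weights $b_t/k$ now shows that
$$\frac1k\sum_t\mathrm{Cov}_t(\nabla A_t)-I^{\mathrm s}(h)\to0\quad\text{in }L^1. \tag{16}$$

**Step 2: a local expansion.** Fix $L$, and let $h'=h+z/\sqrt k$ with $|z|\le L$. With probability tending to one, all these points lie in the interior of $\mathcal H$. Put $\xi_t=A_t(h')-A_t(h)$ and $\zeta_t=\xi_t-\mathbb E_t\xi_t$. By (1), $g_t(h')-g_t(h)=\log\mathbb E_te^{\xi_t}$, so
$$\log\frac{\theta_j(h')}{\theta_j(h)}=\log\frac{\theta_0(h')}{\theta_0(h)}+\sum_t\zeta_t-\sum_t\log\mathbb E_te^{\zeta_t}. \tag{17}$$
The first term tends to zero uniformly in $z$.

For the second term, define $\Xi=k^{-1/2}\sum_t(\nabla A_t-\mathbb E_t\nabla A_t)$. It is a sum of martingale differences, so $\mathbb E|\Xi|^2\le C$. Third derivatives of $A_t$ are bounded by $Cb_t$, and Taylor's formula gives
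$$\sum_t\zeta_t=z\cdot\Xi+\frac1{2k}z^\top\Big[\sum_t(\nabla^2A_t-\mathbb E_t\nabla^2A_t)\Big]z+O(L^3k^{-1/2}).$$
The bracket is also a sum of martingale differences, and has $L^2$ norm $O(\sqrt k)$.

For the third term, let $\Psi(u)=|u|^3e^{3|u|}$. Expanding the exponential and the logarithm shows that every bounded centered variable $\zeta$ satisfies
$$\big|\log\mathbb Ee^\zeta-\tfrac12\mathbb E\zeta^2\big|\le C\,\mathbb E\Psi(\zeta).$$
We have $|\xi_t|\le LS_t/\sqrt k$ and $|\xi_t-z\cdot\nabla A_t/\sqrt k|\le L^2S_t/k$. Using convexity of $\Psi$,
$$\Big|\log\mathbb E_te^{\zeta_t}-\frac{z^\top\mathrm{Cov}_t(\nabla A_t)z}{2k}\Big|\le C\,\mathbb E_t\Psi\Big(\frac{2LS_t}{\sqrt k}\Big)+C_L\frac{\mathbb E_tS_t^2}{k^{3/2}}.$$
The right side does not depend on $z$. By (12), its expectation is at most $C_L(b_t/k)^{3/2}$, and these bounds sum to $o(1)$.

Combining these estimates with (16) and (17),
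$$\sup_{|z|\le L}\Big|\log\frac{\theta_j(h+z/\sqrt k)}{\theta_j(h)}-z\cdot\Xi+\tfrac12z^\top I^{\mathrm s}(h)z\Big|\to0 \tag{18}$$
in probability.

**Step 3: the tails.** Given the data, $h$ has law $\theta_j$. By Markov's inequality and Theorem 4.2,
$$\mathbb E\,\theta_j\{h':|h'-h|>L/\sqrt k\}\le 2k\,\mathrm{Risk}(\mathbf b)/L^2\le C/L^2 .$$
By (iii), the eigenvalues of $I=I^{\mathrm s}(h)$ lie between two positive constants. So $\mathcal N(I^{-1}\Xi,I^{-1})$ also has expected mass at most $C/L^2$ outside $\{|z|\le L\}$.

By (18), the rescaled posterior and this Gaussian, both conditioned on that ball, have total variation distance tending to zero in probability. Letting $L\to\infty$ removes the conditioning. Their medians then differ by a quantity tending to zero, that is, $\sqrt k(\widehat h-h)-I^{-1}\Xi\to0$ in probability. This proves the stated limit.

**Step 4: admissible schedules.** For SCBI, Lemma B.1(a) gives $y_t\ge1+t/2$. Hence $\sum_tb_t\varepsilon_t=O(\log k)$.

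For the last assertion we may assume $q\le\sqrt k$. Spend $k'=\lceil k/\sqrt q\rceil$ examples in at most $\lceil\log_2\log k\rceil$ rounds, as in Section B.4. This gives an effective sample size of at least $ck'$. Divide the rest into $q$ batches, each of size at most $2k/q$. Then
$$\sum_tb_t\varepsilon_t\le k'+k\cdot\frac{2k/q}{ck'}=O(k/\sqrt q)=o(k).\qquad∎$$

## D. Proofs for Other Models of Cooperation

### D.1 Proof of Theorem 5.1

Define the probability measures
$$\pi_\ell=e^{A-f_\ell-g_\ell}\,r^k\otimes\theta_0,\qquad\widetilde\pi_\ell=e^{A-f_{\ell+1}-g_\ell}\,r^k\otimes\theta_0 .$$
The first is the joint law at depth $\ell$; denote its marginals by $(\mu_\ell,\theta_0)$. Denote the marginals of the second by $(r^k,\nu_\ell)$. Put $D_\ell=\mathrm{KL}(\mu_\ell|r^k)$.

**Lemma D.1.** *For $\ell\ge1$, we have $\mathrm{KL}(\theta_0|\nu_\ell)\le D_\ell\le Ck/\ell^2$.*

*Proof.* Data processing gives
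$$D_{\ell+1}\le\mathrm{KL}(\pi_{\ell+1}|\widetilde\pi_\ell)=\mathrm{KL}(\theta_0|\nu_\ell)\le\mathrm{KL}(\pi_\ell|\widetilde\pi_\ell)=D_\ell .$$
Let $\pi$ be the plan (1), with potential $f$, and let $\Gamma_\ell=\mathrm{KL}(\pi|\pi_\ell)$. Substituting the densities gives
$$\Gamma_\ell-\Gamma_{\ell+1}=\mathrm{KL}(r^k|\mu_\ell)+\mathrm{KL}(\theta_0|\nu_\ell)\ge D_{\ell+1}.$$
It also gives
$$\Gamma_\ell\le\Gamma_\ell+\mathrm{KL}(\pi_\ell|\pi)=\int(f_\ell-f)\,d(r^k-\mu_\ell).$$

Replacing one datum changes $f_\ell-f$ by at most $4K$. By the bounded differences inequality, this function is sub-Gaussian under $r^k$ with variance proxy $Ck$. The variational formula for relative entropy then gives $\Gamma_\ell\le C\sqrt{kD_\ell}$.

Consequently $\Gamma_\ell^2\le Ck(\Gamma_{\ell-1}-\Gamma_\ell)$. Also $\Gamma_0\le Ck$, since $D_0\le2Kk$. Lemma B.1 with unit batches yields $\Gamma_\ell\le Ck/(\ell+1)$. Finally, $D_\ell$ is nonincreasing, so $\lceil\ell/2\rceil D_\ell\le\Gamma_{\lfloor\ell/2\rfloor}$. ∎

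**Finite models.** Let $u_{\ell,h}(x)$ be the depth-$\ell$ posterior of $h$. Its mean under $r^k$ is $\nu_\ell(h)$. For every $h$,
$$\theta_0(h)\log(1/\nu_\ell(h))\le\mathrm{KL}(\theta_0|\nu_\ell)+\log m .$$
Since $m\ge2$, Lemma D.1 gives $J(\nu_\ell(h))\ge ce^{-Ck/\ell^2}$.

The depth-$\ell$ teacher has density $u_{\ell-1,h}/\nu_{\ell-1}(h)\ge u_{\ell-1,h}$. Averaging over $h$ gives $\mu_\ell\ge(\min_h\theta_0(h))\,r^k$. By Bayes' rule and Lemma A.2,
$$\theta_0(h)\,\mathrm{Err}=\int J(u_{\ell,h})\,d\mu_\ell\ge c\int J(u_{\ell,h})\,dr^k\ge\frac c{\sqrt k}e^{-Ck/\ell^2}.$$

**Regular models.** Equations (13)–(15) use only Bayes' rule and the fact that the teacher's density is $e^{A-f-g}$, with $g$ its normalizer. They therefore hold at depth $\ell$, with $S_1$ evaluated under $\mu_\ell$. The variational formula, (12) under $r^k$, and Lemma D.1 give
$$\int S_1^2\,d\mu_\ell\le Ck(D_\ell+\log2)\le C(k+k^2/\ell^2).$$
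So (14) gives $Y_1\le C(\sqrt k+k/\ell)$, and (15) completes the proof. ∎

### D.2 Proof of Proposition 5.2

Let $Q$ be the prior on batches. For $u\in\mathbb R^m$, define
$$F(u)=\int\log\sum_he^{A(x,h)+u_h}\,Q(dx).$$
The posterior is the vector $P(x)$ proportional to $(e^{A(x,h)+u_h})_h$, where $\nabla F(u)=\theta_0$. The Hessian
$$\nabla^2F=\int(\mathrm{diag}\,P-PP^\top)\,dQ$$
is positive definite on vectors with zero sum. Thus $u$, normalized to have zero sum, is a smooth function of $\theta_0$. By (4), the average error $\mathcal E(\theta_0)$ in the statement equals $\mathrm{tr}\,\nabla^2F(u)$.

Let $v=(1,-1,0,\dots,0)$, and move the prior along a line $\theta+tv$. Then
$$\frac{d}{dt}(u_1-u_2)=v^\top(\nabla^2F)^{-1}v\ge\frac2{\mathcal E(\theta+tv)}.$$
Since $|A|\le Kk$, every positive prior satisfies
$$\big|u_1-u_2-\log(\theta_0(1)/\theta_0(2))\big|\le2Kk.$$
Hence, on the part of the line where both coordinates are at least $\eta$,
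$$\int\frac{dt}{\mathcal E(\theta+tv)}\le2Kk+\log(1/\eta).$$

Choose $\eta$ so that the excluded priors form a fraction at most $\delta/2$ of the simplex. By Fubini's theorem, the integral of $1/\mathcal E$ over the remaining priors is at most $C_\delta k$. Markov's inequality completes the proof. ∎
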